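# Sequential Detection of the Number of Signals: Error Control at All Sample Sizes and the Optimal Detection Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the detection of $K<p$ signals by $p$ sensors in white Gaussian noise of unknown variance, when the estimate of $K$ is updated after every sample. We construct an eigenvalue estimator whose probability of ever exceeding $K$ is at most a prescribed $\alpha$, for arbitrary signals independent of the noise. For i.i.d. signals with a full rank covariance it is almost surely consistent. We then determine the optimal detection time for Gaussian signals, including its leading constant. The result holds for bounded signal-to-noise ratio $\lambda$ of the weakest signal, whenever $K=o(p+L)$, where $L=\log(1/\alpha)+\log\log(e+1/\lambda)$. One explicit equation joins the random matrix limit of detection, Wald's bound and the iterated logarithm bound. Our estimator attains this time without knowing $K$ or $\lambda$. As $\alpha\to0$, no procedure with the same error control is faster in the worst case, with the iterated logarithm term being unavoidable at some nearby value of $\lambda$.**

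***Index Terms*—Detection, number of signals, random matrix theory, sequential tests, strong consistency.**

## I. Introduction

The number of signals received by a sensor array is commonly estimated from the eigenvalues of the sample covariance matrix. Kritchman and Nadler [1] proposed to compare each eigenvalue, divided by a noise estimate, with a Tracy–Widom threshold. Their main consistency theorem [1, Theorem 5] concerns a fixed number of sensors. It states that if the test level tends to zero slowly enough, then the probability of a correct answer at sample size $n$ tends to one. They also argued that in high dimensions their method reaches the limit of detection $\lambda=\sqrt{p/n}$.

These statements refer to one sample size at a time, whereas an array collects data continuously. By the law of the iterated logarithm, an eigenvalue ratio test of fixed level that is repeated after every sample eventually reports a signal in pure noise. Two questions follow. 1) Can overestimation be controlled over the entire data stream, with unknown noise level and unknown signal strengths? 2) How many samples are then needed before all signals are found, and can one estimator attain this number for small and large arrays alike?

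In this paper we answer both questions. Our estimator keeps the eigenvalue ratio of [1], but uses different thresholds and a different selection rule. With probability at least $1-\alpha$ it never overestimates, and for i.i.d. signals it is almost surely correct from some time on (Theorem 1). For Gaussian signals, bounded $\lambda$ and $K=o(p+L)$, this time is at most $(1+o(1))n^*$ with probability $1-\alpha-o(1)$, where $n^*$ solves the explicit equation (9) below (Theorem 2). When $\alpha\to0$, a matching lower bound holds for all procedures with the same error control, in the sense made precise in Theorem 3. No relation between $p$ and $L$ is required.

Section II contains the model, the random matrix tools and a review of earlier work. Section III describes the estimator and Section IV analyzes it. Section V concludes. Proofs appear in the Appendix.

## II. Problem Formulation and Random Matrix Theory

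*Notation:* We set $\beta=1$ for real data and $\beta=2$ for circular complex data. A standard Gaussian entry has $\mathbb E|z|^2=1$. The eigenvalues of a $p\times p$ Hermitian matrix $\mathbf H$ are $\ell_1(\mathbf H)\ge\dots\ge\ell_p(\mathbf H)$, and
$$a_k(\mathbf H)=\frac1{p-k}\sum_{i>k}\ell_i(\mathbf H).$$
A *white Wishart process* is $\mathbf W_m=\sum_{i\le m}\mathbf z_i\mathbf z_i^H$, with independent standard Gaussian vectors $\mathbf z_i$. Its dimension is $p$ unless stated otherwise.

### A. Problem Formulation

We observe
$$\mathbf x_i=\mathbf A\mathbf s_i+\sigma\mathbf z_i,\qquad i=1,2,\dots,\tag{1}$$
where $\mathbf A$ is an unknown $p\times K$ matrix of rank $K<p$, and $\sigma>0$ is unknown. The signal sequence $(\mathbf s_i)$ is independent of the noise. We write $\mathbf X_n=[\mathbf x_1,\dots,\mathbf x_n]$ and $\mathbf G_n=\mathbf X_n\mathbf X_n^H$.

By *i.i.d. signals* we mean i.i.d. zero mean vectors with a full rank covariance $\mathbf C$. In that case
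$$\lambda=\ell_K(\mathbf A\mathbf C\mathbf A^H)/\sigma^2$$
is the signal-to-noise ratio of the weakest signal. *Gaussian signals* are i.i.d. signals with a Gaussian law.

For a sequence of estimates $\hat K_n$, the *detection time* is
$$N=\inf\{n:\hat K_m=K\text{ for all }m\ge n\}.$$

### B. Mathematical Preliminaries

For $\mu=n\lambda>\sqrt{np}$, define
$$\Psi(n,\lambda)=(1+\lambda)\Big(1+\frac p{n\lambda}\Big),\qquad n\Psi(n,\lambda)=n+p+\mu+\frac{np}{\mu},\tag{2}$$
and
$$I(n,\lambda)=\frac\beta2\Big[\mu-\frac{np}\mu-n\log\frac{\mu(\mu+n)}{n(\mu+p)}-p\log\frac{\mu(\mu+p)}{p(\mu+n)}\Big].\tag{3}$$
We set $I=0$ when $\mu\le\sqrt{np}$. Here $\Psi$ is the asymptotic location of a signal eigenvalue of $\mathbf G_n/(n\sigma^2)$, and $I$ is the large deviation cost for noise to produce an eigenvalue there. With $s=n\lambda^2$ and $t=p/s$, differentiation of (3) in $\mu$ gives
$$I(n,\lambda)=\frac\beta2\,s\,f(t,\lambda),\qquad f(t,\lambda)=\int_{\sqrt t}^1\frac{(y^2-t)^2\,dy}{y^2(1+\lambda y)(y+t\lambda)}.\tag{4}$$
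The function $f$ is continuous on $[0,1]\times[0,\infty)$. It is strictly decreasing in $t$, and $f(1,\lambda)=0$.

*Lemma 1:* For all $n,p$ and $\lambda>\sqrt{p/n}$,
$$\Pr\{\ell_1(\mathbf W_n)\ge n\Psi(n,\lambda)\}\le e^{-I(n,\lambda)}.$$

A complex bound of this type is due to Ledoux [2] and is used in [1]. We include a short proof for both fields. The next lemma is a version of Lévy's maximal inequality.

*Lemma 2:* Let $\Phi=b_1\ell_1-b_2a_k$ with $b_1,b_2\ge0$ and $1\le k<p$. The value $k=0$ is also allowed if $b_1=0$. Then for all $\bar m$ and $y$,
$$\Pr\Big\{\max_{m\le \bar m}\Phi(\mathbf W_m-m\mathbf I)>y\Big\}\le7\Pr\{\Phi(\mathbf W_{\bar m}-\bar m\mathbf I)>y\}.$$

We also use three standard facts.

* **(F1)** If $\mathbf Z$ is an $m\times k$ standard Gaussian matrix, then with probability at least $1-2e^{-u}$ all eigenvalues of $(\mathbf Z^H\mathbf Z)^{1/2}$ are within $C\sqrt{k+u}$ of $\sqrt m$, where $C$ is absolute [3].
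* **(F2)** A $1$-Lipschitz function of a standard Gaussian matrix falls more than $y$ below its median with probability at most $e^{-y^2/2}$ [3].
* **(F3)** If $q\to\infty$ and $q/n\to c<\infty$, the spectral distribution of $(\mathbf W_n-n\mathbf I)/\sqrt{nq}$, in dimension $q$, has the same weak limit in probability as the correspondingly rescaled Marchenko–Pastur law of ratio $q/n$. For $c=0$ this limit is the semicircle law [4].

### C. Previous Work

For fixed $p$, Zhao, Krishnaiah and Bai [5] proved almost sure consistency of information criteria with penalties between the orders $\log\log n$ and $n$. For $p$ proportional to $n$, consistent estimators are given in [6]–[8], among others. Exact conditional tests for known $\sigma$ appear in [9]. None of these results controls the probability of an error over the whole stream.

For a fixed sample size, the impossibility of reliable detection below $\sqrt{p/n}$ is due to Onatski, Moreira and Hallin [10]. Error exponents of the single source ratio test were computed by Bianchi *et al.* [11]. These are the closest high-dimensional results.

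In sequential analysis, the term $\log(1/\alpha)$ goes back to Wald [12], and the iterated logarithm term to Farrell [13]. Xie, Xie and Moustakides [14] studied the quickest detection of an emerging spike, with optimality results for fixed dimension. Howard *et al.* [15] gave time-uniform covariance bounds for bounded observations, which lose a logarithmic factor in the dimension. To our knowledge, neither a sequential procedure attaining the random matrix limit nor the joint law (9) was previously known.

## III. A Sequential Estimator

### A. Motivation: Removing the Nuisance Parameters

The statistic for the $k$th signal is
$$R_k(n)=\frac{\ell_k(\mathbf G_n)}{a_k(\mathbf G_n)},\qquad 1\le k<\min(p,n).$$
This is the ratio used in [1], with the maximum likelihood noise estimate in the denominator. Its law depends on the stronger signals. The following lemma, based on the idea of recursive residuals [16], bounds its whole trajectory by a function of pure noise.

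*Lemma 3:* Under (1), for any $K$ and any signal sequence, there is a white Wishart process such that, for all $n$ and all $1\le m\le n-K$,
$$\mathbf G_n\succeq\sigma^2\mathbf W_m,\qquad \ell_{n-m+1}(\mathbf G_n)\le\sigma^2\ell_1(\mathbf W_m),$$
where $\ell_i=0$ for $i>p$. Consequently, for all $n$ and $K<k<\min(p,n)$,
$$R_k(n)\le\rho_k(\mathbf W_{n-k+1}),\qquad \rho_k:=\ell_1/a_k.\tag{5}$$

We take $\rho_k=\infty$ when its denominator vanishes. It is important that one matrix controls both the numerator and the denominator. This is what yields the optimal constant for small arrays.

### B. The Algorithm

As in the construction of confidence sequences [15], [17], we group sample sizes into epochs. Put
$$j(m)=1+\lfloor\log m\cdot\log\log(m+2)\rfloor,\qquad w_j=\frac{\log2}{\log(j+1)}-\frac{\log2}{\log(j+2)},$$
and let $E_j=\{m:j(m)=j\}$. Then $\sum_jw_j=1$. Moreover, as $m\to\infty$,
$$\frac{\max E_{j(m)}}{\min E_{j(m)}}\to1,\qquad \log\frac1{w_{j(m)}}=(1+o(1))\log\log m.\tag{6}$$

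For each nonempty epoch, let $c_{j,k}\le\infty$ be the smallest $c$ such that
$$\Pr\Big\{\max_{m\in E_j}\rho_k(\mathbf W_m)>c\Big\}\le\frac{\alpha w_j}{p}.\tag{7}$$
These thresholds are quantiles of pure noise, and require no knowledge of $K$, $\mathbf A$ or $\sigma$. The estimator is
$$\hat K_n=\max\{k<\min(p,n):R_k(n)>c_{j(n-k+1),k}\},\tag{8}$$
with $\hat K_n=0$ if the set is empty.

## IV. Consistency and Performance Analysis

### A. Consistency

*Theorem 1:* Let $p\ge2$, $0\le K<p$ and $\alpha\in(0,1)$. For any signals independent of the noise,
$$\Pr\{\hat K_n>K\text{ for some }n\}\le\alpha.$$
For i.i.d. signals, $N<\infty$ almost surely.

In comparison, [1, Theorem 5] gives convergence in probability. The overestimation bound in [1, Lemma 2] is asymptotic, and assumes complex data and a known $\sigma$.

### B. The Detection Time

Let $K\ge1$ and $q=p-K+1$. Define
$$D_q(\lambda)=\frac\beta2\Big[q\log\Big(1+\frac\lambda q\Big)-\log(1+\lambda)\Big],\qquad D_\infty(\lambda)=\frac\beta2[\lambda-\log(1+\lambda)].$$
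Let $\kappa=D_\infty(\lambda)/D_q(\lambda)$ and $L=\log(1/\alpha)+\log\log(e+1/\lambda)$. We define $n^*=n^*(\lambda)$ as the unique real solution of
$$I(n^*,\lambda)=\kappa L.\tag{9}$$
The factor $\kappa$ accounts for the unknown noise level.

Fix $\Lambda<\infty$. We call a sequence of parameters $(p,K,\lambda,\alpha)$ *admissible* if
$$1\le K<p,\qquad 0<\lambda\le\Lambda,\qquad K/(p+L)\to0.$$
For bounded $p$ and $L\to\infty$, every $K<p$ is allowed. For $p\to\infty$, every $K=o(p)$ is allowed. The $K-1$ stronger signals are unrestricted.

*Theorem 2:* Consider an admissible sequence. Assume that the signals are Gaussian, or that they are i.i.d. with $K$ and the law of $\mathbf C^{-1/2}\mathbf s_1$ fixed. Then for every $\varepsilon>0$, the estimator (8) satisfies
$$\Pr\{\hat K_n\ge K\text{ for all }n\ge(1+\varepsilon)n^*\}\to1,$$
and
$$\Pr\{N\le(1+\varepsilon)n^*\}\ge1-\alpha-o(1).$$

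The theorem follows from two lemmas, stated under the same assumptions.

*Lemma 4:* For every $\varepsilon>0$ there is $\delta_0>0$ such that, eventually along the sequence,
$$c_{j(n-K+1),K}\le\Psi(n,\lambda)-\delta_0\lambda\quad\text{for all }n\ge(1+\varepsilon)n^*.$$

*Lemma 5:* For all $\varepsilon,\delta>0$, with probability tending to one,
$$R_K(n)\ge\Psi(n,\lambda)-\delta\lambda\quad\text{for all }n\ge(1+\varepsilon)n^*.$$

### C. Optimality

Let $\mathcal M(K,\lambda)$ be the set of models (1) with $K$ Gaussian signals and weakest signal-to-noise ratio $\lambda$. A competing procedure may use the raw observations and may depend on $(p,K,\lambda,\alpha)$.

*Theorem 3:* Consider an admissible sequence with $\alpha\to0$. Let $\tilde K_n$ be any procedure, with $\tilde K_n$ a function of $\mathbf X_n$, and let $\tau=\inf\{n:\tilde K_n\ge K\}$. Assume that $\Pr\{\tau<\infty\}\le\alpha$ in every model with $K-1$ Gaussian signals. Then for every $\varepsilon\in(0,1)$,
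$$\inf_{\lambda'\in[\min(\lambda,\lambda^2),\,\lambda]}\ \inf_{\mathcal M(K,\lambda')}\Pr\{\tau\le(1-\varepsilon)n^*(\lambda')\}\to0.$$
If $\log\log(e+1/\lambda)=o(p+\log(1/\alpha))$, one may take $\lambda'=\lambda$.

The detection time of a procedure is at least $\tau$, so Theorems 2 and 3 match. The passage to $\lambda'$ serves only to capture the iterated logarithm, which is the cost of not knowing the signal strength.

A test at one fixed sample size is a special case of a procedure. Hence, under the last condition of Theorem 3, continuous monitoring costs nothing to leading order.

### D. Special Cases

For admissible sequences, (4) and (9) give the following.

* If $L/p\to0$, then $n^*\sim p/\lambda^2$. Thus the limit of detection is attained even though the test is repeated indefinitely.
* If $L/p\to\infty$, then $n^*\sim L/D_q(\lambda)$. For fixed $p$ and $\lambda$, this is Wald's bound.
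* If $p$, $K$ and $\alpha$ are fixed and $\lambda\to0$, then
$$n^*\sim\frac{4q}{\beta(q-1)}\,\frac{\log\log(1/\lambda)}{\lambda^2}.$$
* If $\lambda\to0$ and $L/p\to\gamma\in(0,\infty)$, then $n^*\sim p/(t\lambda^2)$, where $t\in(0,1)$ solves
$$\frac{1-t^2}{2t}+\log t=\frac{2\gamma}{\beta}.$$

## V. Conclusion

We strengthened the consistency theorem of [1] to almost sure consistency with error control over the whole data stream, and identified the optimal detection time. The error control holds for all $p$ and $K<p$. The sharp time requires bounded $\lambda$ and $K=o(p+L)$, and we leave open the case where $K$ is proportional to $p$ and $L=O(p)$. The thresholds (7) are not in closed form. Replacing them by any upper bounds preserves the error control.

## Appendix

*Proof of Lemma 1:* We use Gaussian comparison as in [3], applied to exponential moments in the manner of Stojnic [18].

Let $\mathbf Z$ be a real $p\times n$ standard Gaussian matrix. Let $\xi\in\mathbb R$, $\mathbf g\in\mathbb R^p$ and $\mathbf h\in\mathbb R^n$ be independent standard Gaussians. For unit vectors $\mathbf u,\mathbf v$, compare the processes
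$$\mathbf u^T\mathbf Z\mathbf v+\xi\qquad\text{and}\qquad\mathbf g^T\mathbf u+\mathbf h^T\mathbf v.$$
They have equal variances. The first has larger covariances, because $r_1r_2+1\ge r_1+r_2$ on $[-1,1]^2$. By Slepian's inequality its maximum is stochastically smaller, so for $\theta\ge0$,
$$e^{\theta^2/2}\,\mathbb Ee^{\theta\|\mathbf Z\|}\le\mathbb Ee^{\theta\|\mathbf g\|}\,\mathbb Ee^{\theta\|\mathbf h\|}.$$

Under the density proportional to $r^{p-1}e^{\theta r-r^2/2}$, integration by parts gives $\mathbb Er^2=p+\theta\mathbb Er$. Hence $\mathbb Er\le(\theta+\sqrt{\theta^2+4p})/2$. It follows that
$$\log\mathbb Ee^{\theta\|\mathbf Z\|}\le\int_0^\theta x(\theta')\,d\theta',\qquad x(\theta)=\tfrac12\Big(\sqrt{\theta^2+4p}+\sqrt{\theta^2+4n}\Big).$$
Markov's inequality now gives
$$\Pr\{\|\mathbf Z\|\ge x(\theta)\}\le\exp\Big(-\int_0^\theta\theta'\,dx(\theta')\Big).$$
The curve $(\theta,x)$ is parametrized by $x^2=(\mu+n)(\mu+p)/\mu$ and $\theta x=\mu-np/\mu$. The last integral is therefore
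$$\frac12\int_{\sqrt{np}}^{\mu}\frac{(y^2-np)^2}{y^2(y+n)(y+p)}\,dy,$$
which is (3) with $\beta=1$.

For complex $\mathbf Z$ we use a comparison from [19]. Assume $p\le n$, by transposition. By [20], $\sqrt2\,\mathbf Z$ has the singular values of a bidiagonal matrix with independent entries $\chi_{2(n-i+1)}$ and $\chi_{2(p-i)}$. These are stochastically smaller than the corresponding entries $\chi_{2n-i+1}$ and $\chi_{2p-i}$ for a real $2p\times2n$ matrix. The norm is monotone in nonnegative entries. The real bound with dimensions $(2p,2n)$ thus proves the claim. □

*Proof of Lemma 2:* Let $m$ be the first time at which the level $y$ is exceeded. Let $\mathbf u$ be a top eigenvector of $\mathbf W_m$, and let $\mathbf V\perp\mathbf u$ consist of its $p-k$ bottom eigenvectors. Put $\boldsymbol\Delta=\mathbf W_{\bar m}-\mathbf W_m$.

Given the past, $\mathbf u^H\boldsymbol\Delta\mathbf u$ and $\operatorname{Tr}\mathbf V^H\boldsymbol\Delta\mathbf V$ are independent scaled chi-square variables. With probability at least $0.31\cdot0.5>1/7$, the first is at least its mean and the second is at most its mean. The variational formulas for $\ell_1$ and $a_k$ then give $\Phi(\mathbf W_{\bar m}-\bar m\mathbf I)>y$. If $b_1=0$, only $\mathbf V$ is needed. □

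*Proof of Lemma 3:* Condition on the signals. The kernel of $[\mathbf s_1,\dots,\mathbf s_n]$ has dimension at least $n-K$. These kernels increase with $n$ when vectors are padded with zeros. We may therefore choose orthonormal vectors $\mathbf v_1,\mathbf v_2,\dots$ with $\mathbf v_i$ in the kernel at time $i+K$.

The vectors $\sigma^{-1}\mathbf X_{i+K}\mathbf v_i$ are independent standard Gaussians. Let $\mathbf W_m$ be their Wishart process. For $m\le n-K$, let $\boldsymbol\Pi$ be the projection onto the span of $\mathbf v_1,\dots,\mathbf v_m$. Then
$$\mathbf G_n\succeq\mathbf X_n\boldsymbol\Pi\mathbf X_n^H=\sigma^2\mathbf W_m.$$
The difference of the two sides has rank at most $n-m$, so Weyl's inequality gives the second bound. Taking $m=n-k+1$ gives (5). □

*Proof of Theorem 1:* By (5), overestimation at time $n$ implies the event in (7), with $c=c_{j,k}$, for some $k>K$ and $j=j(n-k+1)$. The probabilities of all these events sum to at most $\alpha$. This proves the first claim. By the Borel–Cantelli lemma, overestimation occurs only finitely often.

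Now let $K\ge1$, with i.i.d. signals. The strong law gives $R_K(n)\to1+\lambda$. For fixed $\delta>0$, (F1) shows that $\Pr\{\rho_K(\mathbf W_m)>1+\delta\}$ is exponentially small in $m$. By (6) and a union bound over the epoch, $c_{j,K}\le1+\delta$ for large $j$. Hence $\hat K_n\ge K$ eventually. □

**Conventions for the remaining proofs.** We write $s=n\lambda^2$ and $t=p/s$, and add a star for their values at $n^*$. Constants may depend on $\varepsilon$, $\Lambda$ and auxiliary parameters that have been fixed.

Comparing the derivatives of $D_\infty$ and $D_q$ gives
$$1\le\kappa\le\frac{q+\Lambda}{q-1}.$$
By (4), $s^*>p$ and $s^*\asymp p+L$. Also by (4), $I(n,\lambda)/n$ is nondecreasing in $n$ and is at most $D_\infty(\lambda)$.

For $n\ge(1+\varepsilon)n^*$ it follows that
$$t\le\frac1{1+\varepsilon},\qquad s\to\infty,\qquad K=o(s),\qquad L=O(s),\qquad s\le\Lambda n\lambda\le\Lambda^2n.\tag{10}$$
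For the same $n$ we have $\kappa L\le I(n,\lambda)/(1+\varepsilon)$, while $f(t,\lambda)$ is bounded away from zero. Hence there is $\eta>0$ such that
$$I(n,\lambda)/\kappa\ge L+\eta s.\tag{11}$$

*Proof of Lemma 4:* It suffices to treat an arbitrary sequence $n\ge(1+\varepsilon)n^*$. Passing to subsequences, we may assume that $q\to\infty$ or that $q$ is constant.

Let $j=j(n-K+1)$ and $\bar m=\max E_j$. By (6) and (10), all elements of $E_j$ equal $n(1+o(1))$. Since $\log n\le\log s+2\log(e+1/\lambda)$, they also give
$$\log\frac p{\alpha w_j}\le L+o(s).\tag{12}$$

Let $b=\Psi(n,(1-\delta)\lambda)$, where $\delta>0$ is small and depends only on $\varepsilon$ and $\Lambda$. Then $b=1+O(\lambda)$, and
$$\Psi(n,\lambda)-b=\delta\lambda\Big(1-\frac t{1-\delta}\Big)\ge\delta_0\lambda$$
for some $\delta_0>0$. We show that $c_{j,K}\le b$.

Put $\Phi=\ell_1-b\,a_K$. If $\rho_K(\mathbf W_m)>b$ for some $m\in E_j$, then
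$$\Phi(\mathbf W_m-m\mathbf I)>(b-1)m\ge(b-1)\bar m-o(n\lambda).$$
By Lemma 2, this has probability at most $7P$, where
$$P=\Pr\{\ell_1(\mathbf W_{\bar m})-b\,a_K(\mathbf W_{\bar m})>-o(n\lambda)\}.$$
In view of (12), it is enough to prove that $P=O(e^{-L-\eta s/2})$. Write $\mathbf W=\mathbf W_{\bar m}$.

*Case $q\to\infty$.* We first show that the median of $a_K(\mathbf W)$ is at least $\bar m-o(n\lambda)$. Since $(K/p)\,t=K/s\to0$, we may assume that $t\to0$ or $K/p\to0$.

If $t\to0$, then (F1) gives $a_K\ge\ell_p\ge\bar m-O_P(n\lambda\sqrt t)$. If $K/p\to0$, we use
$$a_K-\bar m\ge\frac{(\operatorname{Tr}\mathbf W-p\bar m)-K(\ell_1-\bar m)}{p-K},$$
together with $\operatorname{Tr}\mathbf W-p\bar m=O_P(\sqrt{pn})$ and $\ell_1-\bar m\le O_P(n\lambda)$. Either way, the bound on the median follows.

Now $\sqrt{(q-1)a_K(\mathbf W)}$ is the Frobenius distance from the underlying Gaussian matrix to the matrices of rank at most $K$. It is therefore $1$-Lipschitz. By (F2), for every fixed $\delta_1>0$,
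$$\Pr\{a_K(\mathbf W)<\bar m(1-\delta_1\lambda)\}\le e^{-c\,\delta_1^2qs}\le e^{-L-\eta s}$$
eventually, with $c>0$ a constant.

The difference $b-\Psi(\bar m,(1-2\delta)\lambda)$ is at least a positive constant times $\lambda$. Choosing $\delta_1$ small and applying Lemma 1, we obtain
$$P\le e^{-I(\bar m,(1-2\delta)\lambda)}+e^{-L-\eta s}.$$
By uniform continuity of $f$, the first exponent differs from $I(n,\lambda)$ by at most $\eta s/2$ when $\delta$ is small. Inequality (11) completes this case.

*Case $q$ constant.* Here $p=K+q-1=o(s)$. By (F1) and (10), there is a constant $B$ such that $\|\mathbf W-\bar m\mathbf I\|\le Bn\lambda$ outside an event of probability $2e^{-L-\eta s}$.

Take a $\zeta$-net of the $p\times q$ orthonormal frames $[\mathbf u,\mathbf V]$. For fixed $\zeta$ it has $e^{o(s)}$ elements. Put $x=(1-\delta)\lambda$, so that $b\ge1+x$. Outside the exceptional event, the event defining $P$ implies that some frame in the net satisfies
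$$Y:=\mathbf u^H\mathbf W\mathbf u-\frac{1+x}{q-1}\operatorname{Tr}\mathbf V^H\mathbf W\mathbf V>-C\zeta Bn\lambda .$$

For a fixed frame the two terms of $Y$ are independent scaled chi-square variables. With $\theta=\beta x(q-1)/(2q(1+x))=O(\lambda)$, their moment generating functions give
$$\mathbb Ee^{\theta Y}=e^{-\bar mD_q(x)}.$$
A union bound over the net yields
$$P\le2e^{-L-\eta s}+\exp\{-\bar mD_q(x)+O(\zeta Bs)+o(s)\}.$$
Finally, uniformly in $q$,
$$\bar mD_q(x)\ge nD_q(\lambda)-O(\delta s)-o(s),$$
and $nD_q(\lambda)\ge I(n,\lambda)/\kappa\ge L+\eta s$. Choosing $\delta$ and $\zeta$ small completes the proof. □

*Proof of Lemma 5:* Take $\sigma=1$. Fix a small $\delta'>0$ and put $\tilde\lambda=(1-\delta')\lambda$.

With probability tending to one, for all $n\ge n^*$, the $K$th squared singular value of $\mathbf M_n=\mathbf A[\mathbf s_1,\dots,\mathbf s_n]$ is at least $\mu=n\tilde\lambda$. For Gaussian signals this follows from (F1), summed over $n$, since $K=o(n^*)$. For a fixed signal law it follows from the strong law. We condition on such a signal sequence. All $o(\cdot)$ terms below are uniform in $n\ge(1+\varepsilon)n^*$.

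*Step 1: One sample size.* We show that with probability $1-O(e^{-\sqrt s})$,
$$\ell_K(\mathbf G_n)\ge n\Psi(n,\tilde\lambda)-\delta'n\lambda.\tag{13}$$
Let $J$ be a large fixed integer and $\varrho=(JK+\sqrt s)^{1/2}$. Then $\varrho\sqrt n=o(n\lambda)$.

Rotate rows and columns so that $\mathbf M_n$ is supported on its top left $K\times K$ block. Let $\mathbf X^{(1)}$ be the first $K$ rows of $\mathbf X_n$, and let $\mathbf F_1=(\mathbf X^{(1)}\mathbf X^{(1)H})^{1/2}$. For a unit vector $\mathbf e\in\mathbb C^K$ (or $\mathbb R^K$), let $y\ge\sqrt\mu$ be the norm of the signal part of $\mathbf X^{(1)H}\mathbf e$. The cross term with the noise involves only a $K\times K$ Gaussian block. Hence (F1) gives, for all $\mathbf e$ simultaneously,
$$\|\mathbf F_1\mathbf e\|^2\ge y^2-O(\varrho y)+n-O(\varrho\sqrt n)\ge n+\mu-o(n\lambda).\tag{14}$$
If $p<(J+1)K$, then $p+np/\mu=o(n\lambda)$, and (13) follows from (14) by interlacing.

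Otherwise we use block bidiagonalization, as in [21]. A right unitary transformation maps the first $K$ rows to $[\mathbf F_1,\mathbf 0]$, and leaves the remaining rows independent standard Gaussian. A left transformation of those rows maps their first $K$ columns to a positive $K\times K$ block $\mathbf B_1$ followed by zeros. We repeat this on the remaining Gaussian submatrix.

After $J$ steps, block column $i\le J$ has only two nonzero blocks: $\mathbf F_i$ in block row $i$ and $\mathbf B_i$ in block row $i+1$. The matrices $\mathbf F_i^2$ for $i\ge2$ and $\mathbf B_i^2$ are white Wishart, with $n-(i-1)K$ and $p-iK$ degrees of freedom respectively. By (F1),
$$\|\mathbf F_i-\sqrt n\,\mathbf I\|=O(\varrho)\quad(i\ge2),\qquad\|\mathbf B_i-\sqrt p\,\mathbf I\|=O(\varrho).$$

Let $r=\sqrt{np}/\mu$. For small $\delta'$ it is bounded away from one, by (10). Put $v_i=r^{i-1}$ for $i\le J$, put $v_{J+1}=0$, and let $V=\sum_iv_i^2$. The squared norm of the transformed matrix applied to $(v_1\mathbf e,\dots,v_J\mathbf e,0,\dots)$ is at least
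$$n+\mu+\sum_{i\le J}(v_i\sqrt p+v_{i+1}\sqrt n)^2-o(n\lambda)=(n+p)V+\mu+2\sqrt{np}\sum_{i<J}v_iv_{i+1}-o(n\lambda).$$
Dividing by $V$ gives
$$n+p+\mu+np/\mu-O(\mu r^{2J-2})-o(n\lambda),$$
where the constant in the $O(\cdot)$ term does not depend on $J$. These vectors span a $K$-dimensional space. The min–max principle proves (13) when $J$ is large.

*Step 2: All sample sizes.* Apply (13) at $n_i=\lceil(1+\delta')^i(1+\varepsilon)n^*\rceil$, $i\ge0$. Let $\mathbf U$ consist of the top $K$ eigenvectors of $\mathbf G_{n_i}$. For $n_i\le n\le n_{i+1}$,
$$\ell_K(\mathbf G_n)\ge\ell_K(\mathbf G_{n_i})+\ell_K\big(\mathbf U^H(\mathbf G_n-\mathbf G_{n_i})\mathbf U\big).$$
The later noise is independent of $\mathbf U$. By Lemma 3, the last matrix dominates a $K$-dimensional white Wishart process at time $(n-n_i-K)_+$.

Apply Lemma 2 to the smallest eigenvalue of that process, with $\bar m=n_i$, and then (F1). With probability $1-O(e^{-\lambda\sqrt{n_i}})$, the last term is at least $n-n_i-o(n\lambda)$ throughout the interval.

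The exceptional probabilities sum over $i$ to $o(1)$. Since $n\Psi(n,\lambda)-n=n\lambda+p+p/\lambda$ and $\Psi(n,\tilde\lambda)\ge\Psi(n,\lambda)-\delta'\lambda$, we obtain
$$\ell_K(\mathbf G_n)\ge n\Psi(n,\lambda)-4\delta'n\lambda\quad\text{for all }n\ge(1+\varepsilon)n^*.$$

*Step 3: The denominator.* The quantity $a_K(\mathbf G_n)$ is at most the trace of $\mathbf G_n$ on the noise subspace, divided by $p-K$. This is a random walk whose steps have mean one and variance at most two. Kolmogorov's inequality on dyadic intervals shows that it stays below $n+\delta'n\lambda$ for all $n\ge n^*$, except with probability $O(1/s^*)$.

Thus $R_K(n)\ge\Psi(n,\lambda)-O(\delta'\lambda)$, with a constant that depends only on $\Lambda$. Since $\delta'$ is arbitrary, the lemma follows. □

*Proof of Theorem 2:* Lemma 4, and Lemma 5 with $\delta=\delta_0/2$, give the first claim. The second follows from the first, applied with $\varepsilon/2$, and Theorem 1. □

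For the lower bound, let $P_0$ be the Gaussian model with covariance $\operatorname{diag}((1+\Lambda)\mathbf I_{K-1},\mathbf I_q)$. It has $K-1$ signals and does not depend on $\lambda$.

*Lemma 6:* Consider an admissible sequence with $L\to\infty$, along which $\lambda$ converges and $L/p\to\gamma\in[0,\infty]$. There is a mixture $P_1$ of models in $\mathcal M(K,\lambda)$ with the following properties.

1. On the first $m$ samples, the Kullback–Leibler divergence of $P_1$ from $P_0$ is $O(m\lambda^2)$.
2. Let $\mathcal A$ be an event determined by the first $n=\lfloor(1-\varepsilon)n^*\rfloor$ samples. If $\gamma>0$ and $P_0(\mathcal A)\le e^{-(1-o(1))L}$, or if $\gamma=0$ and $P_0(\mathcal A)\to0$, then $P_1(\mathcal A)\to0$.

*Proof:* We change only the last $q\times q$ block of the covariance. If $\gamma=\infty$, we replace it by $(\mathbf I+\lambda\mathbf u\mathbf u^H)/(1+\lambda/q)$ for a fixed unit vector $\mathbf u$. If $\gamma<\infty$, we replace it by $\mathbf I+\lambda\mathbf u\mathbf u^H$ and average over a uniformly distributed $\mathbf u$. The divergence per sample is $D_q(\lambda)$ in the first case. In the second it is at most $D_\infty(\lambda)$, by convexity. This proves the first property.

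Let $\mathcal L=dP_1/dP_0$ on $n$ samples. When $\gamma>0$, it suffices to show that
$$P_1\{\log\mathcal L>(1-\varepsilon/2)L\}\to0,\tag{15}$$
because $P_1(\mathcal A)$ is at most this probability plus $e^{(1-\varepsilon/2)L}P_0(\mathcal A)$.

*Case $\gamma=\infty$.* Here $t^*\to0$, so $n^*D_q(\lambda)\sim L$. Under $P_1$, $\log\mathcal L$ has mean $nD_q(\lambda)$ and variance $O(n\lambda^2)=O(L)$. Chebyshev's inequality gives (15).

*Case $0<\gamma<\infty$.* Here $q\sim p\to\infty$ and $\kappa\to1$, and $t^*$ converges to a point of $(0,1)$. It suffices to treat small $\varepsilon$, so we may assume the same for $t$.

Let $\mathbf W$ be the last $q\times q$ block of $\mathbf G_n$. Put $\mu=n\lambda$, $\theta=\lambda/(1+\lambda)$ and $z_0=(\mu+n)(\mu+q)/\mu$. As in [10],
$$\mathcal L=(1+\lambda)^{-\beta n/2}\,\mathbb E_{\mathbf u}\exp\{\beta\theta\,\mathbf u^H\mathbf W\mathbf u/2\}.$$
For $z>\ell_1(\mathbf W)$, restrict the Gaussian integral of $\exp\{-\beta\mathbf y^H(z\mathbf I-\mathbf W)\mathbf y/2\}$ to the ball $\|\mathbf y\|^2\le\theta$. The integrand decreases along rays, so its average over the ball is at least its average over the boundary sphere. Stirling's formula for the volume of the ball then gives
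$$\frac2\beta\log\mathcal L\le\theta z-q+q\log\frac q\theta-\log\det(z\mathbf I-\mathbf W)-n\log(1+\lambda)+O(\log q).\tag{16}$$

We next bound $\ell_1(\mathbf W)$ under $P_1$. Bidiagonalize the data as in the proof of Lemma 5, with blocks of size one. With probability tending to one, the first diagonal entry is at most $\sqrt{n+\mu}$, the other diagonal entries are at most $\sqrt n$, and the subdiagonal entries are at most $\sqrt q$, all up to $O(\sqrt{\log q})$.

The semi-infinite bidiagonal matrix with exactly these entries has a Gram matrix with the positive eigenvector $((\sqrt{nq}/\mu)^i)_{i\ge0}$ and eigenvalue $z_0$. By the Schur test its squared norm is $z_0$. Thus
$$\ell_1(\mathbf W)\le z_0+O_P(\sqrt{n\log q})=z_0+o_P(\mu).$$

Take $z=z_0+\delta\mu$ with $\delta>0$ fixed. Let $\nu$ be the Marchenko–Pastur law of ratio $q/n$, dilated by $n$. Its Stieltjes transform satisfies $\int(z_0-x)^{-1}d\nu(x)=1/(\mu+q)$. Integrating this identity in $\mu$ from infinity gives
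$$q\int\log(z_0-x)\,d\nu(x)=q\log(\mu+q)-n\log(1+q/\mu)+nq/\mu.\tag{17}$$

The matrix $\mathbf W$ differs from a white Wishart matrix by a matrix of rank at most two, so (F3) applies to it. With probability tending to one, the eigenvalues of $(z\mathbf I-\mathbf W)/\sqrt{nq}$ are bounded away from zero. Hence $\log\det(z\mathbf I-\mathbf W)$ is at least (17) minus $o_P(q)$.

Substitute this into (16), and use $\theta z_0=\mu+q$ and $\theta\delta\mu=O(\delta p)$. The result is the bracket in (3) with $q$ in place of $p$, plus $O(\delta p)+o_P(p)$. By continuity of $f$,
$$\log\mathcal L\le I(n,\lambda)+O(\delta p)+o_P(p).$$
Since $I(n,\lambda)\le(1-\varepsilon)\kappa L$ and $L\asymp p$, a small $\delta$ gives (15).

*Case $\gamma=0$.* Here $q\sim p$ and $t^*\to1$, so eventually $n\lambda^2\le(1-\varepsilon/2)q$. We use the standard second moment method for spiked models (see [22]).

Under $P_1$, the last $q$ rows of the data have the form $\sqrt{\mu'}\,\mathbf u\mathbf v^H+\mathbf Z$. The vectors $\mathbf u,\mathbf v$ are independent uniform unit vectors, and $\mu'=n\lambda(1+o_P(1))$ is independent of them. Given $\mu'$, the second moment of the likelihood ratio under $P_0$ is
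$$\mathbb E\exp\{\beta\mu'\operatorname{Re}(\mathbf u^H\mathbf u'\,\mathbf v'^H\mathbf v)\}\le\mathbb E\exp\Big\{\frac{\beta\mu'^2|\mathbf u^H\mathbf u'|^2}{2n}\Big\}\le\Big(1-\frac{\mu'^2}{nq}\Big)^{-\beta/2},$$
where $\mathbf u',\mathbf v'$ are independent copies. Both inequalities hold because the even moments of a coordinate of a uniform unit vector are at most those of a Gaussian with the same variance.

The right side is bounded on the event $\mu'^2\le(1-\varepsilon/3)nq$, whose probability tends to one. By Cauchy–Schwarz,
$$P_1(\mathcal A)\le O\big(\sqrt{P_0(\mathcal A)}\big)+o(1).\qquad\square$$

*Proof of Theorem 3:* We have $P_0\{\tau<\infty\}\le\alpha$, and $L\to\infty$. It suffices to prove the claim along subsequences on which $\lambda$ and $L/p$ converge. A bound for a mixture implies the same bound for at least one of its components.

Suppose first that $\gamma=0$, or that $\log\log(e+1/\lambda)=o(L)$. Then Lemma 6 applies to $\mathcal A=\{\tau\le(1-\varepsilon)n^*\}$ with $\lambda'=\lambda$. This includes every case covered by the last assertion of the theorem.

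In general, if $\gamma>0$, we use a pigeonhole argument in the spirit of [13]. For $\lambda'\in[\min(\lambda,\lambda^2),\lambda]$, the value of $L$ changes by $O(1)$. Hence $n^*(\lambda')\lambda'^2\le BL$ for a constant $B$.

Consider the points $\lambda_i=\lambda(BL)^{-i/2}$, $i\ge0$, that lie in this interval. Their number is at least $c\log(e+1/\lambda)/\log(BL)$, for a constant $c>0$. The time windows $(\lambda_i^{-2},BL\lambda_i^{-2}]$ are disjoint. So for one of these points, which we call $\lambda'$,
$$P_0\{\lambda'^{-2}<\tau\le(1-\varepsilon)n^*(\lambda')\}\le\frac{\alpha\log(BL)}{c\log(e+1/\lambda)}=e^{-(1-o(1))L}.$$
The sequence with $\lambda'$ in place of $\lambda$ is admissible. By Lemma 6, applied along a further subsequence, this event has vanishing probability under the corresponding $P_1$.

It remains to treat earlier times. The divergence on the first $\lfloor\lambda'^{-2}\rfloor$ samples is $O(1)$, by the first property in Lemma 6. The data processing inequality therefore gives
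$$P_1\{\tau\le\lambda'^{-2}\}\le\frac{O(1)}{\log(1/\alpha)}\to0.$$
Adding the two probabilities completes the proof. □
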